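# Control-Independent Error Bounds for Legendre-Moment Control of Ensembles with Linear Parameter Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Legendre-moment method controls a continuum of linear systems by steering a finite truncation of its moment system. The existing error bound assumes a Hermitian moment matrix and contains the control, which changes with the truncation order $N$. It therefore does not decide whether the method converges. We study this question for $\dot x=\beta Ax+Bu$, $\beta\in[-1,1]$, with $A$ invertible and $B$ of full row rank, which is exactly the case in which all truncations are controllable. For large $N$, a polynomial control of degree less than $N$ steers the truncation with energy within a factor $1+O(N^{-2})$ of the minimum. Its error on the ensemble is at most a constant times a weighted tail of the moments of the initial and target profiles, so it converges for all $L^2$ profiles. For the minimum-energy control the same bound holds with the additional factor $1+N^{-3}\|A^N\|\|A^{-N}\|$. For generic $B$, this factor is the exact order of the worst-case error. When the Jordan blocks of $A$ have size at most two, the minimum-energy design converges for all profiles if and only if an explicit orthogonality condition holds. If that condition fails, the design diverges exponentially for some analytic target.

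**Key words.** Ensemble systems, Legendre moments, minimum-energy control, truncation error

**MSC codes.** 93B05, 93B51, 41A10

## 1. Introduction

Ensemble control asks for one input that steers a whole family of systems at once. The problem arises in pulse design for spin systems [11], in the stimulation of neurons [10], and in robotics under model uncertainty [1]. The family is a continuum, whereas a computation involves only finitely many equations. A design method must therefore explain why a control computed from a finite model works for the whole family.

Controllability of linear ensembles has been studied by polynomial approximation [12], by functional analysis [5], and through moments [14, 20]. Controls have been computed by singular value decomposition [21] and by collocation [19]. In [19], minimum-energy collocation is proved to converge when the target is exactly reachable. Ning, Cheng, Zhang, and Li [15] proposed to steer the first $N$ Legendre moments instead. They proved that the truncated trajectories converge for a *fixed* control, and their main estimate [15, Theorem 4.1] bounds the terminal error when the moment matrix is banded and Hermitian. Related bounds for non-Hermitian matrices are known in numerical linear algebra [2, 9, 18]. These estimates do not establish convergence of the moment design, because the designed control varies with $N$ and can grow factorially.

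In this paper, we remove both the control and the Hermitian hypothesis from the error bound for the ensemble
$$\dot x=\beta Ax+Bu,\qquad \beta\in[-1,1],\qquad A\text{ invertible},\quad B\text{ of full row rank}.$$
This class contains every design example of [15]. Let $\varepsilon_N$ be the weighted tail of the moments of the two profiles, defined in (2.6). We prove the following.

- For large $N$, a polynomial control of nearly minimal energy has error at most $C\varepsilon_N$, certified by a sampling-free bound (Theorem 4.1).
- The minimum-energy control has error at most $C(1+N^{-3}\|A^N\|\|A^{-N}\|)\varepsilon_N$. The factor is sharp up to constants for generic $B$ (Theorem 4.3).
- Convergence of the minimum-energy design, asserted in [15, §3.2], holds for the examples treated there but fails in general, even for a Hermitian moment matrix and an analytic target (Corollary 4.4 and Example 4.6).

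Our construction applies a differential operator to a polynomial auxiliary function. This device comes from flatness [6] and from robust shortcuts to adiabaticity [8, 13]. The new ingredient is its analysis uniformly in $N$. The divergence resembles the Runge phenomenon in kernel interpolation [17], but it occurs at Gauss nodes and is caused by the coupling of state components.

The paper is organized as follows. Section 2 introduces the truncated systems and a residual bound for general linear ensembles. Section 3 constructs the two controls. Section 4 derives their error bounds and gives examples. Two appendices contain facts about Legendre polynomials and a genericity lemma.

## 2. Moment Dynamics and Their Truncation

Let $\mathcal X=L^2([-1,1],\mathbb R^n)$, with norm $\|\cdot\|$. The orthonormal Legendre polynomials satisfy
$$\beta P_k=c_kP_{k+1}+c_{k-1}P_{k-1},\qquad c_k=\frac{k+1}{\sqrt{(2k+1)(2k+3)}},\quad c_{-1}=0. \tag{2.1}$$
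The moments of $f\in\mathcal X$ are $m_k(f)=\int_{-1}^1P_kf\in\mathbb R^n$. We write $\mathcal P_N\subset\mathcal X$ for the polynomials of degree less than $N$, $\Pi_N$ for the orthogonal projection onto $\mathcal P_N$, and $\Pi_N^\perp=I-\Pi_N$. A prime on a vector or matrix denotes the transpose.

### 2.1. A Residual Bound for General Ensembles

Consider $\dot x=A(t,\beta)x+B(t,\beta)u$ on $[0,T]$, with bounded measurable coefficients and $\|A(t,\beta)\|\le\alpha$. The initial and target profiles are $x_0,x_F\in\mathcal X$, and $u\in L^2([0,T],\mathbb R^m)$. In terms of $\bar x=\sum_{k<N}P_k\bar m_k$, the truncated moment system of order $N$ is
$$\dot{\bar x}=\Pi_N(A\bar x+Bu),\qquad \bar x(0)=\Pi_Nx_0 . \tag{2.2}$$
As in the examples of [15], $N$ counts vector moments. We call $u$ a *steering control* if $\bar x(T)=\Pi_Nx_F$. The following bound is an instance of the standard residual argument [2, 9].

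**Proposition 2.1.** *Define*
$$R_N(u)=\|\bar x(T)-x_F\|+e^{\alpha T}\Big(\|\Pi_N^\perp x_0\|+\int_0^T\|\Pi_N^\perp(A\bar x+Bu)\|\,dt\Big).$$
*Then $\|x(T)-x_F\|\le R_N(u)$ for all $N$ and $u$. For fixed $u$, $R_N(u)\to\|x(T)-x_F\|$ as $N\to\infty$.*

*Proof.* The difference $y=x-\bar x$ satisfies $y(0)=\Pi_N^\perp x_0$ and
$$\dot y=Ay+\Pi_N^\perp(A\bar x+Bu)=\Pi_NAy+\Pi_N^\perp\dot x .$$
Gronwall's inequality applied to the first form gives the bound. Applied to the second form with $u$ fixed, it gives $\sup_t\|y\|\to0$. The residual equals $\Pi_N^\perp(\dot x-Ay)$, so it tends to zero in $L^1([0,T],\mathcal X)$. ∎

The difficulty is to bound the error when $u$ depends on $N$.

### 2.2. Ensembles with Linear Parameter Variation

From now on we consider
$$\dot x(t,\beta)=\beta Ax(t,\beta)+Bu(t),\qquad A\in\mathbb R^{n\times n}\text{ invertible},\quad \operatorname{rank}B=n . \tag{2.3}$$
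These rank conditions characterize uniform ensemble controllability [12, Theorem 1]. They are also exactly what the moment design requires.

**Lemma 2.2.** *The truncations of $\dot x=\beta Ax+Bu$ are controllable at every order if and only if $A$ is invertible and $\operatorname{rank}B=n$.*

*Proof.* Order one reads $\dot{\bar m}_0=\sqrt2Bu$, which forces $\operatorname{rank}B=n$. Order two contains $\dot{\bar m}_1=c_0A\bar m_0$, which forces $A$ to be onto. Conversely, $(\Pi_N\beta A)^kB\xi=\beta^kA^kB\xi$ for $k<N$, and under the rank conditions these vectors span $\mathcal P_N$. ∎

Throughout, $K=N-1$. By (2.1), the residual is $c_KP_NA\,m_K(\bar x)$. For a steering control we thus have
$$R_N(u)=\|\Pi_N^\perp x_F\|+e^{T\|A\|}\Big(\|\Pi_N^\perp x_0\|+c_K\int_0^T|A\,m_K(\bar x(t))|\,dt\Big). \tag{2.4}$$

Fix any $\rho>1$ and define
$$\|f\|_N^2=\sum_{k\ge0}\rho^{-2\max(N-k,0)}|m_k(f)|^2, \tag{2.5}$$
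$$\varepsilon_N=\|x_0\|_N+\|x_F\|_N . \tag{2.6}$$
Then $\|\Pi_N^\perp f\|\le\|f\|_N\le\|f\|$, and $|m_{N-j}(f)|\le\rho^j\|f\|_N$ for $0\le j\le N$. By dominated convergence, $\varepsilon_N\to0$ for all profiles. Moreover,
$$\|f\|_N^2\le\sum_{j=0}^N\rho^{-2j}\|\Pi_{N-j}^\perp f\|^2 .$$
Hence $\varepsilon_N$ inherits any rate $O(N^{-s})$, or $O(r^N)$ with $1/\rho<r<1$, of best polynomial approximation of the profiles.

The constants $c,C>0$, and those implied by $O(\cdot)$, $\asymp$ and "large $N$", depend only on $A,B,T,\rho$ unless a particular target is under discussion.

Put
$$\tau=2t/T-1,\qquad M=TA/2,\qquad z=(T/2)Bu,$$
so that $\partial_\tau x=\beta Mx+z$ on $[-1,1]$. We equip $\mathbb R^n$ with the inner product
$$\langle\xi,\eta\rangle_B=\xi'Q^{-1}\eta,\qquad Q=BB',$$
for which the adjoint of $A$ is $A^\dagger=QA'Q^{-1}$. This changes all norms by bounded factors, so the results of Section 4 also hold in the Euclidean norm.

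The cheapest control producing an input $z\in\mathcal X$ is $u=(2/T)B'Q^{-1}z$. Its energy is $\int_0^Tu'u\,dt=(2/T)\|z\|^2$. We identify $z$ with this control. The state at the final time is
$$x(T)=e^{2\beta M}x_0+e^{\beta M}Fz,\qquad Fz(\beta)=\int_{-1}^1e^{-\tau\beta M}z(\tau)\,d\tau . \tag{2.7}$$

Let $I_N$ denote interpolation in $\mathcal P_N$ at the zeros of $P_N$, and let $\hat M=\Pi_N\beta M$ on $\mathcal P_N$. The residual vanishes at these zeros, so (2.2) is collocation at the Gauss nodes (compare [7]). In particular, $e^{s\hat M}g=I_N(e^{s\beta M}g)$ for $g\in\mathcal P_N$. Thus $z$ is steering if and only if
$$I_NFz=p,\qquad p:=e^{-\hat M}\Pi_Nx_F-e^{\hat M}\Pi_Nx_0 . \tag{2.8}$$
By (2.1), $\|\hat Mg\|_N\le2\rho\|M\|\|g\|_N$. Therefore
$$\|e^{s\hat M}g\|_N\le C\|g\|_N\quad(|s|\le2),\qquad \|p\|_N\le C\varepsilon_N . \tag{2.9}$$

## 3. Control Design via Truncated Moment Systems

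In this section we describe all steering inputs and single out two of them. We use the following notation, whose properties are collected in Appendix A. Write
$$P_k(s)=\ell_k\sum_{0\le j\le k/2}(-1)^j\sigma_{kj}s^{k-2j},\quad \sigma_{k0}=1,\qquad Jh(\tau)=\int_{-1}^\tau h .$$
Let $\phi_k$ be the probability density on $[-1,1]$ proportional to $(1-\tau^2)^k$, and put
$$a_k=(-1)^kk!\,\ell_k,\qquad \Phi_k(X)=\int_{-1}^1\cosh(\tau X)\phi_k(\tau)\,d\tau .$$
Then $F(\phi_k\xi)=\Phi_k(\beta M)\xi$ for $\xi\in\mathbb R^n$. Finally, $\Theta z(\tau)$ denotes the $K$th moment of the truncated trajectory with input $z$ and zero initial state.

### 3.1. Inputs Generated by Differentiation

Let $D=M^{-1}\partial_\tau$.

**Lemma 3.1.** *Let $0\le k\le N$, let $\psi\in H_0^k((-1,1),\mathbb R^n)$, and put $z=P_k(D)\psi$. Then $Fz=P_k\,F\psi$, and*
$$\Theta z(\tau)=\begin{cases}\displaystyle\int_{-1}^\tau m_K\big(e^{(\tau-s)\hat M}[P_k\psi(s)]\big)\,ds,&k<N,\\[2mm] c_K^{-1}M^{-1}\psi(\tau),&k=N.\end{cases}$$

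*Proof.* The quotient $q(\beta,s)=(P_k(s)-P_k(\beta))/(s-\beta)$ is a polynomial of degree $k-1$ in each variable, with leading term $\ell_k\beta^{k-1}$ in $\beta$. It is zero if $k=0$. Since $\partial_\tau-\beta M=M(D-\beta)$, the solution of $\partial_\tau y=\beta My+z$ with $y(-1)=0$ is
$$y(\tau,\beta)=M^{-1}q(\beta,D)\psi(\tau)+P_k(\beta)\int_{-1}^\tau e^{(\tau-s)\beta M}\psi(s)\,ds .$$
The first term vanishes at $\tau=1$, which gives $Fz=P_kF\psi$.

The truncated trajectory is $I_Ny$. If $k<N$, the first term has degree less than $K$ in $\beta$ and does not contribute to $m_K$. If $k=N$, then $I_N$ annihilates the second term, and the first has $K$th moment $(\ell_N/\ell_K)M^{-1}\psi=c_K^{-1}M^{-1}\psi$. ∎

For $h\in\mathcal P_k^\perp$ we have $J^kh\in H^k_0$. Define $\Omega_k:\mathcal P_k^\perp\to\mathcal X$ by
$$\Omega_kh=\ell_k^{-1}M^kP_k(D)J^kh=\sum_j(-1)^j\sigma_{kj}M^{2j}J^{2j}h . \tag{3.1}$$
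By (A.1) and (A.3), for $k\ge1$ the $j$th term has norm at most $(4e^2\|M\|^2/k)^j\|h\|/j!$. Also $\Omega_0=I$. Hence $\sup_k\|\Omega_k\|<\infty$, and for $k\ge2$
$$\Omega_kh=h-\sigma_{k1}M^2J^2h+O(k^{-2})\|h\|=h+O(k^{-1})\|h\| . \tag{3.2}$$
Put $\nu=a_K\ell_K$. Lemma 3.1 gives, for $h\in\mathcal P_N^\perp$,
$$F\Omega_Nh=\ell_N^{-1}P_NM^NFJ^Nh,\qquad \Theta(\nu\,\Omega_Nh)=a_KJ^NM^Kh . \tag{3.3}$$
In particular, $I_NF\Omega_Nh=0$.

### 3.2. The Polynomial and Minimum-Energy Designs

Let $p$ be as in (2.8), and put $f=M^{-K}p$.

**Proposition 3.2.** *For large $N$, equation (2.8) has exactly one solution $z^{\rm pol}\in\mathcal P_N$. Its solutions in $\mathcal X$ are $z^{\rm pol}+\Omega_Nh$ with $h\in\mathcal P_N^\perp$. Moreover,*
$$z^{\rm pol}=\nu v,\qquad v=P_K\,m_K(f)+O(N^{-1})\|f\|_N, \tag{3.4}$$
$$\|\Theta z^{\rm pol}\|_{L^1}\le C\|p\|_N . \tag{3.5}$$

*Proof. Step 1: a particular solution.* For $g\in\mathcal P_N$, set
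$$Zg=\sum_{k\le K}P_k(D)\big(\phi_K\,m_k(g)\big).$$
By Lemma 3.1,
$$FZg=\Phi_K(\beta M)g,\qquad \Theta Zg(\tau)=\int_{-1}^\tau\phi_K(s)\,m_K(e^{(\tau-s)\hat M}g)\,ds .$$
The second formula and (2.9) give
$$\sup_\tau|\Theta Zg(\tau)|\le C\|g\|_N . \tag{3.6}$$
The first gives $I_NFZ=G$, where $G=\Phi_K(\hat M)$. Since $\int\tau^2\phi_K=1/(2K+3)$, we have $G=I+O(N^{-1})$ in the operator norm induced by $\|\cdot\|_N$. Thus $G$ is invertible for large $N$, and $ZG^{-1}p$ solves (2.8).

*Step 2: its leading term.* By (A.4), $\phi_K=a_KJ^k(J^{K-k}P_K)$, and $J^{K-k}P_K$ is orthogonal to polynomials of degree less than $k$. Hence (3.1) yields $Z=\nu SM^{-K}$, where
$$Sg=\sum_{k\le K}\frac{\ell_k}{\ell_K}\,\Omega_kM^{K-k}J^{K-k}\big(P_K\,m_k(g)\big).$$
By (3.2), the term $k=K$ is $P_Km_K(g)+O(N^{-1})\|g\|_N$. By (A.3) and $\ell_k\le\ell_K$, the term $k=K-j$ has norm at most $C(2e\|M\|/K)^j\rho^{j+1}\|g\|_N$. Summing over $j\ge1$, we obtain
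$$Sg=P_Km_K(g)+O(N^{-1})\|g\|_N .$$

*Step 3: all solutions.* By (3.2), the operator $U=\Pi_N+\Omega_N\Pi_N^\perp$ equals $I+O(N^{-1})$ on $\mathcal X$, so it is invertible for large $N$. Therefore
$$\mathcal X=\mathcal P_N\oplus\Omega_N\mathcal P_N^\perp .$$
The map $I_NF$ is onto $\mathcal P_N$ by Step 1, so its kernel has codimension $nN$. The kernel contains $\Omega_N\mathcal P_N^\perp$, which has the same codimension, so the two coincide. This proves the first two assertions.

*Step 4: the estimates.* The operator $V=U^{-1}SG^{-1}$ commutes with $M$ and satisfies
$$Vg=P_Km_K(g)+O(N^{-1})\|g\|_N .$$
We have
$$ZG^{-1}p=\nu UVf=\nu\Pi_NVf+\nu\Omega_N\Pi_N^\perp Vf .$$
Hence $z^{\rm pol}=\nu\Pi_NVf$, which is (3.4). Since $M^KVf=Vp$, formula (3.3) gives
$$\Theta z^{\rm pol}=\Theta ZG^{-1}p-a_KJ^N\Pi_N^\perp Vp .$$
The first term is bounded by (3.6). By (A.5), the second has $L^1$ norm at most $|a_K/a_N|\,\|Vp\|\le C\|p\|_N$. ∎

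In Step 4, the factors $M^K$ and $M^{-K}$ cancel because every operator involved commutes with $M$. Minimizing the energy introduces $M^\dagger$, which can prevent this cancellation. Let $z^{\min}$ be the solution of (2.8) of least norm.

**Proposition 3.3.** *For large $N$, $z^{\min}=\nu(v+\Omega_N\eta)$, where $\eta\in\mathcal P_N^\perp$ satisfies*
$$\eta=\frac1{16N}P_{N+1}(M^\dagger)^2m_K(f)+O(N^{-2})\|f\|_N . \tag{3.7}$$
*Moreover, $\|z^{\rm pol}\|^2\le(1+CN^{-2})\|z^{\min}\|^2$.*

*Proof.* The normal equation gives $\eta=-(\Omega_N^*\Omega_N)^{-1}\Omega_N^*v$. By (3.2), $\Omega_N^*\Omega_N=I+O(N^{-1})$. Since $v\in\mathcal P_N$, we also have $\|\Omega_N^*v\|\le C\|v\|/N$. Thus $\|\Omega_N\eta\|\le C\|v\|/N$. The energy bound now follows from the orthogonal decomposition
$$\|v\|^2=\|v+\Omega_N\eta\|^2+\|\Omega_N\eta\|^2 .$$

For $h\in\mathcal P_N^\perp$, formula (A.2) gives $m_K(J^2h)=b_Kb_N\,m_{N+1}(h)$. Using $\langle h,v\rangle=0$, (3.2) and (3.4), we find
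$$\langle\Omega_Nh,v\rangle=-\sigma_{N1}b_Kb_N\,\langle M^2m_{N+1}(h),m_K(f)\rangle_B+O(N^{-2})\|h\|\|f\|_N .$$
Since $\sigma_{N1}b_Kb_N=1/(16N)+O(N^{-2})$, this proves (3.7). ∎

## 4. Truncation Error Analysis

We write $x^{\rm pol}$ and $x^{\min}$ for the states of the ensemble (2.3) under the two controls $u_N^{\rm pol}$ and $u_N^{\min}$.

### 4.1. A Control-Independent Error Bound

**Theorem 4.1.** *Consider (2.3), and fix $T>0$ and $\rho>1$. There are $N_0$ and $C$ such that the following holds for all $N\ge N_0$ and all $x_0,x_F\in\mathcal X$. Exactly one steering control $u_N^{\rm pol}$ is a polynomial in $t$ of degree less than $N$ with values in the range of $B'$. It satisfies*
$$\|x^{\rm pol}(T)-x_F\|\le R_N(u_N^{\rm pol})\le C\varepsilon_N . \tag{4.1}$$
*Its energy is at most $1+CN^{-2}$ times the least energy of a steering control.*

*Proof.* Existence, uniqueness and the energy bound follow from Propositions 3.2 and 3.3. The first inequality in (4.1) is Proposition 2.1. For the second, write
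$$m_K(\bar x)=m_K\big(e^{(\tau+1)\hat M}\Pi_Nx_0\big)+\Theta z^{\rm pol}(\tau).$$
By (2.9) and (3.5), its $L^1$ norm is at most $C\varepsilon_N$. The two tails in (2.4) are also at most $\varepsilon_N$. ∎

The tail of the target cannot be removed from (4.1). A design based on $N$ moments returns the same control for $x_F$ and for $2\Pi_Nx_F-x_F$, so it misses one of them by at least $\|\Pi_N^\perp x_F\|$.

Theorem 4.1 shows that the following procedure terminates, in exact arithmetic, for every ensemble (2.3), every pair of $L^2$ profiles and every tolerance $\epsilon>0$.

**Algorithm 4.1 (sampling-free polynomial design).** For $N=1,2,\dots$:

1. Solve the $nN\times nN$ linear system (2.8) for $z\in\mathcal P_N$. If it is singular, pass to the next $N$.
2. Set $u=(2/T)B'Q^{-1}z$, and evaluate (2.4) along the truncated trajectory.
3. Return $u$ if $R_N(u)\le\epsilon$.

### 4.2. The Error of the Minimum-Energy Design

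**Lemma 4.2.** *For large $N$,*
$$x^{\min}(T)-x^{\rm pol}(T)=N^{-3}e^{\beta M}M^{N+1}\Gamma_NM^{-K}p, \tag{4.2}$$
*where $\Gamma_N:\mathcal P_N\to\mathcal X$ is linear, $\|\Gamma_Nf\|\le C\|f\|_N$, and*
$$m_{N+1}(\Gamma_Nf)=\tfrac1{256}(M^\dagger)^2m_K(f)+O(N^{-1})\|f\|_N . \tag{4.3}$$
*The operator $\Gamma_N$ commutes with every matrix that commutes with both $M$ and $M^\dagger$.*

*Proof.* By (2.7), the difference in (4.2) is $\nu e^{\beta M}F\Omega_N\eta$. For $k\ge N$, integration by parts and (A.4) give
$$FJ^N(P_k\xi)=(\beta M)^{k-N}FJ^k(P_k\xi)=a_k^{-1}(\beta M)^{k-N}\Phi_k(\beta M)\xi .$$
Expand $\eta$ in Legendre polynomials and use (3.3). This gives (4.2) with
$$\Gamma_Nf=N^3P_N(\beta)\sum_{k\ge N}\gamma_k\,\beta^{k-N}M^{k-N-1}\Phi_k(\beta M)\,m_k(\eta),\qquad \gamma_k=\frac{c_Ka_K}{a_k}.$$
Here $|\gamma_k|\le N^{-(k-K)}$, and $\Phi_k(\beta M)=I+O(k^{-1})$ uniformly in $\beta$. We estimate the terms using (3.7).

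- For $k=N$, we have $m_N(\eta)=O(N^{-2})\|f\|_N$, so the term is $O(1)\|f\|_N$. It has the parity of $P_N$, because $\Phi_N$ is even. Its $(N+1)$th moment is therefore zero.
- For $k=N+1$, we have $\gamma_{N+1}=c_K^2c_N/(N(N+1))=(1+O(N^{-1}))/(8N^2)$. The term equals $\frac1{128}\beta P_N(M^\dagger)^2m_K(f)+O(N^{-1})\|f\|_N$.
- The terms with $k\ge N+2$ sum to $O(N^{-2})\|f\|_N$.

This proves the norm bound. Since $m_{N+1}(\beta P_N)=c_N=\frac12+O(N^{-2})$, it also proves (4.3). Finally, $\Gamma_N$ is built from $M$, $M^\dagger$ and scalar operators, which gives the last assertion. ∎

Put $\kappa_N=\|A^N\|\|A^{-N}\|$, and define the worst-case error
$$\Lambda_N=\sup\{\|x^{\min}(T)-x_F\|:\ \|x_0\|+\|x_F\|\le1\}.$$

**Theorem 4.3.** *Consider (2.3), and fix $T>0$ and $\rho>1$.*

*(i) For all $N\ge1$ and all $x_0,x_F\in\mathcal X$,*
$$\|x^{\min}(T)-x_F\|\le C\,(1+N^{-3}\kappa_N)\,\varepsilon_N .$$

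*(ii) For each invertible $A$ and each $m\ge n$, there is a nonzero polynomial $\delta$ on $\mathbb R^{n\times m}$, independent of $T$, such that*
$$\Lambda_N\asymp1+N^{-3}\kappa_N$$
*whenever $\operatorname{rank}B=n$ and $\delta(B)\ne0$.*

*Proof.* (i) For large $N$, combine (4.1), (4.2) and (2.9), using $\|M^{N+1}\|\|M^{-K}\|\le C\kappa_N$. For each of the finitely many remaining orders, the error is a bounded linear function of the profiles by Lemma 2.2, and $\|\cdot\|\le\rho^N\|\cdot\|_N$. It then suffices to enlarge $C$.

(ii) The upper bound follows from (i). Taking $x_0=0$ and $x_F\perp\mathcal P_N$ shows that $\Lambda_N\ge1$. This settles the case of bounded $\kappa_N$, with $\delta=1$.

In general, let $\mathcal E_N$ be the linear map $x_F\mapsto x^{\min}(T)-x_F$ for $x_0=0$. Define matrices $Y_N$ by
$$m_{N+1}(\Gamma_N(P_K\xi))=(T/32)^2Y_N\xi .$$
By (4.3), $Y_N\to(A^\dagger)^2$. The target $x_F=e^{\hat M}(P_K\xi)$ lies in $\mathcal P_N$, has norm at most $C|\xi|$, and gives $p=P_K\xi$. In (4.2), remove the boundedly invertible factor $e^{\beta M}$ and take the $(N+1)$th moment. Together with (4.1), this yields, for large $N$,
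$$\Lambda_N\ge\|\mathcal E_N|_{\mathcal P_N}\|\ge cN^{-3}\|A^NY_NA^{-N}\|-C . \tag{4.4}$$
If $\kappa_N$ is unbounded, Lemma B.1 provides $\delta$ and gives $\Lambda_N\ge cN^{-3}\kappa_N-C$ for large $N$. Combining this with $\Lambda_N\ge1$ completes the proof. ∎

Call the minimum-energy design *convergent* if $x^{\min}(T)\to x_F$ for all $x_0,x_F\in\mathcal X$. Let $d$ be the size of the largest complex Jordan block of $A$. Let $\mathcal V_r\subset\mathbb R^n$ be the spectral subspace of $A$ for the eigenvalues of modulus $r$. Consider the condition

**(O)** the subspaces $\mathcal V_r$ are mutually orthogonal for $\langle\cdot,\cdot\rangle_B$.

**Corollary 4.4.** *Consider (2.3) with any $T>0$.*

*(a) If (O) holds, then $\|x^{\min}(T)-x_F\|\le C(1+N^{2d-5})\varepsilon_N$.*

*(b) If (O) fails, there are a real-analytic $x_F$ and $\theta>1$ such that, for $x_0=0$, $\|x^{\min}(T)-x_F\|\ge c\,\theta^N$ for all large $N$.*

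*(c) If $d\le2$, the design is convergent if and only if (O) holds.*

*(d) For fixed $A$, the design is convergent for every $B$ of rank $n$ if and only if all eigenvalues of $A$ have the same modulus and $d\le2$. Otherwise it fails to be convergent for almost every $B$.*

*Proof.* Let $\pi_r$ be the spectral projection onto $\mathcal V_r$. Then $\|A^{\pm N}\pi_r\|\le CN^{d-1}r^{\pm N}$.

(a) Under (O), each $\pi_r$ is self-adjoint. It therefore commutes with $M^\dagger$ as well as $M$, and hence with $\Gamma_N$. Thus
$$M^{N+1}\Gamma_NM^{-K}p=\sum_r(M^{N+1}\pi_r)\Gamma_N(M^{-K}\pi_r)p$$
has norm at most $CN^{2d-2}\|p\|_N$. For large $N$, apply (4.1) and (4.2). Small $N$ is handled as in Theorem 4.3.

(b) Put $Y=(A^\dagger)^2$. We first show that $\pi_rY\pi_s\ne0$ for some $r>s$. Otherwise each space $\bigoplus_{r\le s}\mathcal V_r$ is invariant under $Y$, so its orthogonal complement is invariant under $A^2$. The eigenvalues of $A^2$ on this complement all have modulus greater than $s^2$. The complement therefore equals $\bigoplus_{r>s}\mathcal V_r$, which implies (O), a contradiction.

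For such $r>s$, the identity
$$\pi_rY_N\pi_s=(A^{-N}\pi_r)(A^NY_NA^{-N})(A^N\pi_s)$$
gives $\|A^NY_NA^{-N}\|\ge cN^{2-2d}(r/s)^N$ for large $N$. Choose $\theta$ with $1<\theta^3<r/s$. By (4.4), for large $N$ there is a unit vector $w_N\in\mathcal X$ with $\|\Pi_N\mathcal E_N^*w_N\|\ge\theta^{3N}$.

Let $x_F=\sum_k\theta^{-k}P_k\xi_k$, with independent standard Gaussian vectors $\xi_k$. Almost surely its moments decay geometrically, so $x_F$ is analytic near $[-1,1]$. The centered Gaussian variable $\langle\mathcal E_Nx_F,w_N\rangle$ has variance at least $\theta^{-2N}\theta^{6N}=\theta^{4N}$. Hence
$$\mathbb P\big(\|\mathcal E_Nx_F\|\le\theta^N\big)\le\theta^{-N},$$
and the Borel–Cantelli lemma proves (b).

(c) This follows from (a) and (b).

(d) If all eigenvalues have the same modulus, then $\kappa_N\asymp N^{2d-2}$. Otherwise $\kappa_N$ grows exponentially. Thus $N^{-3}\kappa_N$ is bounded exactly under the stated condition. Apply Theorem 4.3(i) in that case. In the other case, apply Theorem 4.3(ii) and the uniform boundedness principle. ∎

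### 4.3. Examples

The oscillator ensemble of [15] has $A=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ and $B=I$. Its moment matrix is skew-symmetric, so [15, Theorem 4.1] does not apply. Since $\kappa_N=1$, both designs have error at most $C\varepsilon_N$. In contrast, if $A$ is a single Jordan block of size three, then $\Lambda_N\asymp N$ for generic $B$.

The next two examples use $\mu=T/2$ and the analytic profile
$$g_r(\beta)=(1+2r\beta+r^2)^{-1/2},\qquad m_k(g_r)=(-r)^k(k+\tfrac12)^{-1/2},\qquad 0<r<1 .$$
Fix $\rho>1/r$, and let $q_N=e^{-\mu\Pi_N\beta}\Pi_Ng_r$. In the basis $\{(-1)^kP_k\}$, the matrix of $-\Pi_N\beta$ and the coordinates of $g_r$ are nonnegative. Thus $|m_K(q_N)|\ge|m_K(g_r)|$. Together with (2.9), this gives
$$|m_K(q_N)|\asymp\|q_N\|_N\asymp\|g_r\|_N\asymp N^{-1/2}r^N . \tag{4.5}$$

**Example 4.5 (comparison with the earlier bound).** Take $\dot x=\beta x+u$, $x_0=0$ and $x_F=g_r$. Both designs have error $O(N^{-1/2}r^N)$.

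The bound $E_N$ of [15, Theorem 4.1] has a free parameter $\chi>1$. Retaining only the part of its control term that estimates the moments of order at least $N$, we get, for every $\chi$,
$$E_N\ge\chi^{-N}\int_0^Te^{(T-t)\chi/2}|u(t)|\,dt\ge\frac{(\mu/2)^N}{N!}\int_{-1}^0|z|\,d\tau .$$
By (3.4) and (3.7), both designs satisfy
$$z=\nu\mu^{-K}\big(P_Km_K(q_N)+O(N^{-1})\|q_N\|_N\big).$$
A monic polynomial of degree $K$ has $L^1[-1,1]$ norm at least $2^{1-K}$, by the Korkin–Zolotarev theorem [4]. Hence $\int_{-1}^0|P_K|\ge c$. Since $|\nu|\asymp K!\,4^K$, we obtain
$$E_N\ge cN^{-3/2}(2r)^N\qquad\text{for large }N.$$
For $r>1/2$, the earlier bound thus diverges exponentially while the error converges exponentially. For the polynomial design, $R_N=O(N^{-1/2}r^N)$.

**Example 4.6 (divergence in the Hermitian case).** Take
$$A=\begin{pmatrix}3&0\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad x_0=0,\qquad x_F=\begin{pmatrix}0\\(5/4+\beta)^{-1/2}\end{pmatrix}.$$
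The moment matrix is Hermitian and every truncation is controllable. Here $r=1/2$, $p=(0,q_N)'$, and
$$(A^\dagger)^2=\begin{pmatrix}17&-16\\8&-7\end{pmatrix}.$$
By (4.3) and (4.5), the first component of $m_{N+1}(M^{N+1}\Gamma_NM^{-K}p)$ has modulus $\asymp3^NN^{-1/2}2^{-N}$ for large $N$. Lemma 4.2 and Theorems 4.1 and 4.3 therefore give, for every $T>0$,
$$\|x^{\min}(T)-x_F\|\asymp N^{-7/2}(3/2)^N,\qquad \|x^{\rm pol}(T)-x_F\|=O(N^{-1/2}2^{-N}).$$

The error is never zero, because $x^{\min}(T)$ is entire in $\beta$ and $x_F$ is not. So with minimum-energy controls and a small enough tolerance, the design loop of [15, §3.2] never stops. A relative increase of $O(N^{-2})$ in energy turns this divergence into exponential convergence.

## 5. Conclusion

For the ensemble (2.3), we have bounded the error of moment-based design in terms of the system and the profiles alone. The polynomial design converges for all $L^2$ profiles, with nearly minimal energy and a sampling-free certificate. The minimum-energy design carries the additional factor $1+N^{-3}\|A^N\|\|A^{-N}\|$, which is sharp for generic $B$.

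Three questions are not settled here. For coefficients with general dependence on $\beta$, we obtain only the control-dependent bound of Proposition 2.1. When (O) holds and $d\ge3$, we do not classify the exceptional matrices $B$ for which the minimum-energy design converges. We also do not analyze rounding errors, which matter because the controls can be factorially large.

## Appendix A. Legendre Polynomials and Repeated Integration

The classical identities used here can be found in [16, Chapters 14 and 18]. The leading coefficients satisfy $\ell_k=c_k\ell_{k+1}$ and $\ell_k\asymp2^k$. The number $\sigma_{kj}$ is the $j$th elementary symmetric function of the squares of the positive zeros of $P_k$. These zeros lie in $(0,1)$, so
$$0\le\sigma_{kj}\le\frac{k^j}{j!},\qquad\text{and explicitly}\qquad\sigma_{k1}=\frac{k(k-1)}{4k-2}. \tag{A.1}$$
For $k\ge1$,
$$JP_k=b_kP_{k+1}-b_{k-1}P_{k-1},\qquad b_k=\frac1{\sqrt{(2k+1)(2k+3)}} . \tag{A.2}$$
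Thus $J$ maps $\mathcal P_k^\perp$ into $\mathcal P_{k-1}^\perp$ with norm at most $2/k$, and $Jh(\pm1)=0$ for $h\in\mathcal P_k^\perp$. Iterating, we get $J^kh\in H_0^k$ and
$$\|J^jh\|\le2^j\frac{(k-j)!}{k!}\|h\|\le\Big(\frac{2e}{k}\Big)^j\|h\|,\qquad 0\le j\le k . \tag{A.3}$$
The last step uses that the $j$ largest factors of $k!$ have geometric mean at least $(k!)^{1/k}\ge k/e$.

By Rodrigues' formula, $J^kP_k$ is proportional to $(1-\tau^2)^k$. Its integral is $(-1)^k\int\tau^kP_k/k!=1/a_k$. Hence
$$\phi_k=a_kJ^kP_k . \tag{A.4}$$

**Lemma A.1.** *For $h\in\mathcal P_N^\perp$,*
$$\|J^Nh\|_{L^1}\le\|h\|/|a_N| . \tag{A.5}$$

*Proof.* For $k\ge N$, the functions $(1-\tau^2)^{-N/2}J^NP_k$ are multiples of associated Legendre functions of order $N$. They are orthogonal, with squared norms $(k-N)!/(k+N)!\le1/(2N)!$ [16, §§14.6, 14.9, 14.17]. The Cauchy–Schwarz inequality gives
$$\|J^Nh\|_{L^1}\le\Big(\frac1{(2N)!}\int_{-1}^1(1-\tau^2)^N\,d\tau\Big)^{1/2}\|h\| .$$
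Equality holds for $h=P_N\xi$. By (A.4), the constant is therefore $1/|a_N|$. ∎

## Appendix B. A Genericity Lemma

**Lemma B.1.** *Let $A$ be invertible with $\kappa_N$ unbounded, and let $m\ge n$. There is a nonzero polynomial $\delta$ on $\mathbb R^{n\times m}$ with the following property. If $\operatorname{rank}B=n$, $\delta(B)\ne0$ and $Y_N\to(A^\dagger)^2$, then*
$$\liminf_{N\to\infty}\ \|A^NY_NA^{-N}\|/\kappa_N>0 .$$

*Proof.* Among the eigenvalues of $A$ of largest modulus, choose one with a largest Jordan block. Do the same for $A^{-1}$. The Jordan form then provides vectors $\xi,\zeta\in\mathbb C^n$ and scalars $s_N,t_N$ such that $|s_N|\asymp\|A^N\|$, $|t_N|\asymp\|A^{-N}\|$, and
$$\xi'A^N/s_N\to w'\ne0,\qquad A^{-N}\zeta/t_N\to v\ne0 .$$
Here primes denote transposition without conjugation. Multiplying the two limits gives $w'v=\lim\xi'\zeta/(s_Nt_N)=0$, because $\kappa_N$ is unbounded. Also
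$$\frac{\xi'A^NY_NA^{-N}\zeta}{s_Nt_N}\to w'Q(A')^2Q^{-1}v .$$
We may therefore take $\delta(B)=|w'Q(A')^2\operatorname{adj}(Q)v|^2$ with $Q=BB'$, provided this polynomial is nonzero.

The matrices $BB'$ include all positive definite matrices, and a polynomial that vanishes on these vanishes on all complex symmetric matrices. It is thus enough to find one invertible complex symmetric $Q_0$ with $w'Q_0(A')^2Q_0^{-1}v\ne0$.

Since $\kappa_N$ is unbounded, $A^2$ is not scalar. Choose $a\in\mathbb C^n$ that is not an eigenvector of $A^2$ and satisfies $w'a\ne0$. Neither $A^2a$ nor $v$ is parallel to $a$. Hence there is $b\in\mathbb C^n$ with
$$b'a=0,\qquad b'A^2a\ne0,\qquad b'v\ne0 .$$
Let the columns of $W$ be a basis of $\{y:w'y=b'y=0\}$. Then $a$, $v$ and the columns of $W$ form a basis of $\mathbb C^n$. The symmetric matrix
$$Q_0=\frac{aa'}{w'a}+\frac{vv'}{b'v}+WW'$$
is therefore invertible. It satisfies $Q_0w=a$ and $Q_0b=v$, so $w'Q_0(A')^2Q_0^{-1}v=b'A^2a\ne0$. ∎
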